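# A CRITICAL EXPONENT FOR SIMPLE RULES IN DIRICHLET BANDITS

Claude

*Autonomous unpublished manuscript*

A total of $n$ observations is to be divided sequentially between an arm with known mean and an arm whose distribution has a Dirichlet process prior. The base measure has finite mean and puts mass on both sides of the known mean. We study simple rules derived from the degenerate Dirichlet process of Clayton and Berry, among them the one-step look-ahead rule. For no such prior is the Bayes regret of this rule $O(n^{\sqrt2-1})$, and the exponent cannot be increased. When the base measure is bounded below and has a right tail of order $x^{-p}$, $p>1$, we find the exact order of the regret. It is the optimal order if and only if $p<\sqrt2$. For $p\ge\sqrt2$ the optimal order remains out of reach even when the allowance for learning is multiplied by the best factor for each horizon.

*AMS subject classifications.* Primary 62L05; secondary 62L15, 62C10.

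*Key words and phrases.* One-armed bandits, Dirichlet bandits, Bayes regret, look-ahead rules, knowledge gradient, heavy tails.

**1. Introduction.** In the bandit problem of Clayton and Berry (1985), one of two arms is chosen at each of $n$ stages so as to make the expected total payoff large. Arm 2 always pays $\lambda$. Given $P$, the successive payoffs $X_1,X_2,\ldots$ of arm 1 are independent with distribution $P$, and $P$ is a Dirichlet process with parameter $\alpha=MF$. Throughout, $M>0$, and $F$ has finite mean $\mu$ and gives positive mass to both $(-\infty,\lambda)$ and $(\lambda,\infty)$. We translate all payoffs so that $\lambda=0$.

Some optimal strategy never returns to arm 1 after leaving it (Berry and Fristedt, 1979; Clayton and Berry, 1985). We therefore identify a strategy with a stopping time $\tau\le n$, the number of observations on arm 1. Let $\theta=\int x\,dP$. The expected payoff of $\tau$ is $E(\tau\theta)$, and its *Bayes regret* is
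$$R_n(\tau)=nE\theta^+-E(\tau\theta)=R_n^-(\tau)+R_n^+(\tau),$$
where
$$R_n^-(\tau)=E(\tau\theta^-),\qquad R_n^+(\tau)=E[(n-\tau)\theta^+].$$
These are the costs of sampling an inferior arm and of abandoning a superior one. Let $R_n^*=\min_\tau R_n(\tau)$.

Optimal strategies are hard to compute. Clayton and Berry proposed approximating them by means of $\Lambda_n(0\cdot F)$, the break-even value of the degenerate process in which all observations equal a single draw from $F$. It is the root $z$ of
$$z=\mu+(n-1)\phi(z),\qquad \phi(z)=\int(x-z)^+dF(x).\tag{1.1}$$
Their Theorem 4.1 says that if arm 1 is optimal at first, it remains so after an observation of at least $\Lambda_n(0\cdot F)$. They left open how close to optimal a rule built from this quantity can be. That is our subject.

Write $\mathcal F_k=\sigma(X_1,\ldots,X_k)$ and
$$S_k=\sum_1^kX_i,\qquad Z_k=M\mu+S_k,\qquad \mu_k=\frac{Z_k}{M+k},\qquad F_k=\frac{\alpha+\sum_1^k\delta_{X_i}}{M+k}.$$
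Thus $\mu_k=E(\theta\mid\mathcal F_k)$. For $k<n$ put $e_k=\Lambda_{n-k}(0\cdot F_k)$.

The literal rule, which continues only while $X_k\ge e_{k-1}$, has regret of order $n$, since for large $n$ it stops whenever $X_1<0$. A better use of the same quantity is to continue if the posterior mean would be positive after a further observation equal to $e_k$. This hypothetical mean appears in (4.6) of Clayton and Berry. Allowing the fictitious observation a weight $\kappa\ge0$, we define
$$\tau_\kappa=\min\{k<n:\ Z_k+\kappa e_k\le0\},\tag{1.2}$$
with $\tau_\kappa=n$ if there is no such $k$. We show in Section 2 that $\tau_1$ selects arm 1 only when that is optimal, and that it stays with every winner in the sense of Clayton and Berry. It also coincides with the one-step look-ahead, or knowledge gradient, rule.

Section 3 contains lower bounds. For every prior as above,
$$\limsup_{n\to\infty}\frac{R_n(\tau_1)}{n^{\sqrt2-1}}=\infty,\qquad \liminf_{n\to\infty}\ \inf_{\kappa\ge0}\frac{R_n(\tau_\kappa)}{n^{1/3}}>0.\tag{1.3}$$
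The first statement holds for a class of rules that includes look-ahead of any fixed depth.

Section 4 shows that neither exponent in (1.3) can be increased. Suppose that $F$ is bounded below and that, for some $p>1$ and positive $c,C$,
$$cx^{-p}\le1-F(x)\le Cx^{-p},\qquad x\ge1.\tag{1.4}$$
Then $R_n(\tau_1)$ has the exact order
$$\rho(n)=\begin{cases}n^{1/(p+1)},&1<p<\sqrt2,\\ n^{\sqrt2-1}\log n,&p=\sqrt2,\\ n^{p/(p+2)},&p>\sqrt2.\end{cases}\tag{1.5}$$
As a yardstick we verify that $R_n^*$ has order $n^{1/(p+1)}$. So $\tau_1$ has the optimal order precisely when $p<\sqrt2$. We also find the order of $\inf_\kappa R_n(\tau_\kappa)$, and the same threshold appears. Leading constants are not determined.

The threshold can be explained informally. The rule $\tau_1$ stops when $Z_k$ falls to about $-(n/k)^{1/p}$. With prior probability about $x^{-p}$, the measure $P$ has mass of order $1/x$ near $x$, and then its variance is of order $x$. The random walk can meet the boundary at depth $H=(nx)^{1/(p+2)}$ even though $\theta$ is as large as $x/H$. The resulting loss is about
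$$n\,x^{-p}(x/H)^2=n^{p/(p+2)}x^{(2-p^2)/(p+2)}.$$
Large atoms dominate when $p^2<2$, small ones dominate when $p^2>2$, and all scales contribute when $p^2=2$.

Later work on optimal strategies in this model has emphasized structure. Chattopadhyay (1994) treated two unknown arms, and Yu (2011) settled the two conjectures of Clayton and Berry on break-even quantities. The knowledge gradient idea is due to Gupta and Miescke (1996) and, for bandits, to Ryzhov, Powell and Frazier (2012). Edwards, Fearnhead and Glazebrook (2016) showed for exponential families that its allowance for learning can vanish and that it can select dominated arms. Li and Gao (2022) gave finite-time bounds for its ranking-and-selection version.

For exponential families with smooth priors, Lai (1987) found the minimal Bayes regret to be of order $(\log n)^2$. For posterior sampling with Dirichlet process priors, Vashishtha and Maillard (2025) gave an $O(\sqrt n)$ bound under sub-Gaussian assumptions. They later noted that an unbounded base measure forces additional sampling (Vashishtha and Maillard, 2026). We know of no earlier regret rates for the rules (1.2) under a general Dirichlet process prior.

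**2. Properties of the rules.** The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $\alpha$, but not on $n$, and not on $\kappa$ unless $\kappa$ is said to be fixed. We write $f\asymp g$ when $cg\le f\le Cg$ for large values of the argument. We choose the unit of measurement so that $F(2)>F(1)$; this only multiplies regrets by a constant.

By (1.1), $e_k$ is the root $z$ of
$$(M+k)z-Z_k=(n-k-1)\Big[M\phi(z)+\sum_1^k(X_i-z)^+\Big].\tag{2.1}$$
The left side is strictly increasing in $z$, and the right side is nonnegative and nonincreasing. This gives our first lemma.

LEMMA 2.1. *Let $0\le k<n$.*

(i) *$e_k\ge\mu_k$.*

(ii) *If $Z_k\le0$, $h>0$, $X_i\le h$ for all $i\le k$, and $kh\ge nM\phi(h)$, then $e_k\le h$.*

(iii) *If $(M+k)z-Z_k<(n-k-1)M\phi(z)$, then $e_k>z$.*

PROPOSITION 2.1. (i) *If $\tau_\kappa=k<n$, then $Z_k\le0$. Also, $\tau_\kappa$ is nondecreasing in $\kappa$.*

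(ii) *$Z_k+e_k>0$ if and only if*
$$\mu_k+(n-k-1)E(\mu_{k+1}^+\mid\mathcal F_k)>0,\tag{2.2}$$
*and in that case arm 1 is optimal at stage $k+1$.*

(iii) *If $\tau_1>k$, $k+1<n$ and $X_{k+1}\ge e_k$, then $\tau_1>k+1$.*

PROOF. If $Z_k>0$, then $e_k>0$ by Lemma 2.1(i). Hence $Z_k+\kappa e_k\le0$ implies $Z_k\le0$, and so $Z_k+\kappa'e_k\le0$ for $0\le\kappa'\le\kappa$. This proves (i).

The inequality $e_k>-Z_k$ holds exactly when the right side of (2.1) exceeds the left at $z=-Z_k$. Division by $(M+k)(M+k+1)$ turns this into (2.2). The left side of (2.2) is the worth of taking one more observation and then committing to the arm with the larger mean. Stopping is worth 0, so (ii) follows.

Under the conditions of (iii), $Z_{k+1}\ge Z_k+e_k>0$, and (i) applies. □

Most of our lower bounds hold for a larger class of strategies.

DEFINITION 2.1. Let $\kappa\ge1$ and $r=\lfloor\kappa\rfloor$. A strategy $\tau$ is *$\kappa$-cautious* if, for $1\le k<n$, it has $\tau>k$ only when at least one of the following holds:

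(a) $Z_k+\kappa e_k\ge0$;

(b) $X_k\ge e_{k-1}$;

(c) $\mu_k+(n-k-1)E(\mu_{k+r}^+\mid\mathcal F_k)\ge0$.

REMARK. Condition (a) covers $\tau_\kappa$, and (b) covers the rule of Clayton and Berry. Since $\mu_j^+$ is a submartingale, the left side of (c) bounds the worth of every continuation that begins with arm 1 and learns only from the next $r$ observations. So (c) covers $r$-step look-ahead.

We use four standard facts about Dirichlet processes. The first three come from Ferguson (1973) and Blackwell and MacQueen (1973), and the last from Feigin and Tweedie (1989).

(D1) If $I$ has $F$-measure $q\in(0,1)$, then $P(I)$ is beta$(Mq,M-Mq)$, and $P(I)$, $P(\cdot\mid I)$ and $P(\cdot\mid I^c)$ are independent.

(D2) The observation $X_{i+1}$ is a new draw from $F$ with probability $M/(M+i)$, and otherwise repeats an earlier observation. Hence, for $g\ge0$,
$$E\max_{i\le k}g(X_i)\le C\log(k+1)\int g\,dF.$$
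In particular, $Y=\max_{i\le n}|X_i|$ satisfies $EY\le C\log(n+1)$.

(D3) Let $\zeta$ be gamma with shape $M$, let $\xi_1,\xi_2,\ldots$ be standard exponential, and let $\theta'$ be a copy of $\theta$, all independent of each other and of the data. Given $\mathcal F_k$, $\theta$ is distributed as $(\zeta\theta'+\sum_1^k\xi_iX_i)/(\zeta+\sum_1^k\xi_i)$, and this ratio is independent of its denominator. Consequently
$$V_k:=E(\theta^+\mid\mathcal F_k)=\frac1{M+k}E\Big[\Big(\zeta\theta'+\sum_1^k\xi_iX_i\Big)^+\Bigm|\mathcal F_k\Big].\tag{2.3}$$
Note that $R_n^+(\tau)=E[(n-\tau)V_\tau]$.

(D4) If $\int\log(1+|g|)\,dF<\infty$, then $\int|g|\,dP<\infty$ almost surely. In particular, $P$ almost surely has moments of all orders. We write $s=\int x^2dP$.

By (D1) with $I=(-\infty,0)$, $\theta$ takes each sign with positive probability. By (D4) and the strong law, we can fix $a\ge1$ so that the event
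$$\mathcal A=\Big\{\theta\le-1/a,\ \int|y|^3dP\le a,\ S_k\ge-ak\text{ for all }k\Big\}\tag{2.4}$$
has positive probability.

**3. Lower bounds for the regret.** In this section $F$ need not be bounded below. We prove two estimates. The first says that a heavy right tail is costly for every strategy. The second says that a light right tail is costly for cautious strategies.

LEMMA 3.1. *There are $c,h_0>0$ such that $R_n^*\ge c\min\{h,\ n\phi(h)/h\}$ for all $n\ge1$ and $h\ge h_0$.*

PROOF. Apply Jensen's inequality to (2.3), replacing $\zeta$ and the $\xi_i$ by their means, and $\theta'$ by its conditional mean given one observation. This gives
$$(M+k)V_k\ge\frac M{M+1}\,\phi\Big(-\frac{M+1}MS_k-M\mu\Big).$$
Let $K=Mh/[2a(M+1)]$ and $h_0=1+2M|\mu|$. On $\mathcal A$ the argument of $\phi$ is at most $h$ for $k\le K$, so $V_k\ge c\phi(h)/h$ for such $k$.

Consider any $\tau$ on $\mathcal A$. If $\tau\le\min(K,n/2)$, then $(n-\tau)V_\tau\ge cn\phi(h)/h$. Otherwise $\tau\theta^-\ge c\min(h,n)$. Since $\phi(h)/h$ is bounded for $h\ge1$, the result follows by taking expectations. □

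PROPOSITION 3.1. *Fix $D\ge2$. There are $\eta,c>0$ and $d>1$, depending only on $\alpha$ and $D$, with the following property. Let $x\ge1$, $\kappa\ge1$, $h>0$ and $H=\kappa h$ satisfy*
$$x\le\eta h,\qquad H^2\le\eta nx,\qquad[1-F(h)]\log H\le\eta,\tag{3.1}$$
$$H^2h\ge nxM\phi(h).\tag{3.2}$$
*Then every $\kappa$-cautious $\tau$ satisfies*
$$E[(n-\tau)\theta^+;\ x/d<s<dx]\ge c\,n\,[F(Dx)-F(x)]\,(x/H)^2.$$

PROOF. Put $I=(x,Dx]$, $q=F(Dx)-F(x)$, $u=x/H$ and $K=\lceil H^2/x\rceil$. We may assume $q>0$. Take $\eta\le\min(1/8,1/D)$. Then (3.1) gives
$$u\le\eta,\qquad Dx\le h,\qquad 1/\eta\le H\le\eta n,\qquad K\le2H^2/x\le n/4.$$
A constant $\varepsilon>0$ will be chosen in Step 2, depending only on $a$ and $D$. The constant $\eta$ is then decreased as needed.

*Step 1: a set of measures $P$ with probability at least $cqu$.* Write $P=(1-W)P_1+WP_2$, where $W=P(I)$, $P_1=P(\cdot\mid I^c)$ and $P_2=P(\cdot\mid I)$. Let $\theta_j$ be the mean of $P_j$.

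On $\mathcal A$, Hölder's inequality gives $1/a\le a^{1/3}P(-\infty,0)^{2/3}$, so $1-W\ge a^{-2}$. Therefore the event
$$\mathcal B=\Big\{-a\le\theta_1\le-1/a,\ \int|y|^3dP_1\le a^3,\ KP_1(h,\infty)\le\varepsilon\Big\}$$
contains $\mathcal A\cap\{KP(h,\infty)\le\varepsilon a^{-2}\}$. By (D2) and (3.1),
$$(1-e^{-\varepsilon/a^2})\Pr\{KP(h,\infty)>\varepsilon a^{-2}\}\le\Pr\Big\{\max_{i\le K}X_i>h\Big\}\le C\eta.$$
Thus $\Pr(\mathcal B)\ge\Pr(\mathcal A)/2$ when $\eta$ is small. The event $\mathcal B$ depends only on $P_1$.

Fix $P_1$ in $\mathcal B$ and any $P_2$, so that $x<\theta_2\le Dx$. Then $u\le\theta\le2u$ if and only if
$$\frac{u+|\theta_1|}{\theta_2+|\theta_1|}\le W\le\frac{2u+|\theta_1|}{\theta_2+|\theta_1|}.$$
This interval has length at least $cu/x$. Its points $w$ satisfy $c/x\le w\le C/x$ and $1-w\ge c$.

The density of $W$ is
$$\frac{Mq\,\Gamma(M)}{\Gamma(1+Mq)\Gamma(M-Mq)}\,w^{Mq-1}(1-w)^{M-Mq-1}.$$
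Here $1-q\ge F(0)>0$. Also $q\le C/x$, so $w^{Mq}\ge c$ on the interval. The density is therefore at least $cqx$ there. By (D1), the event $\mathcal C=\mathcal B\cap\{u\le\theta\le2u\}$ has probability at least $cqu$.

*Step 2: the random walk.* On $\mathcal C$ the variance $v$ of $P$ satisfies
$$cx\le W(1-W)(\theta_2-\theta_1)^2\le v\le s\le Cx,\qquad\int|y|^3dP\le Cx^2,$$
with constants depending only on $a$ and $D$. This determines $d$.

Given $P$ in $\mathcal C$, the sum $S_K$ has mean in $[H,4H]$ and variance in $[cH^2,CH^2]$. By the Berry–Esseen theorem, its distribution function differs from the corresponding normal one by at most
$$Cx^2/(x^{3/2}K^{1/2})\le Cx/H\le C\eta.$$
The same holds for the independent copy $S_{2K}-S_K$. So there is an $\varepsilon>0$, depending only on $a$ and $D$, such that for small $\eta$
$$\Pr\{0\le S_K\le H,\ S_{2K}-S_K\le-3H\mid P\}\ge3\varepsilon.$$
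Since $P_2(h,\infty)=0$, the conditional probability that $X_i>h$ for some $i\le2K$ is at most $2\varepsilon$. We may also assume $M|\mu|\le H/2$. Hence, with conditional probability at least $\varepsilon$,
$$Z_K\ge-H,\qquad Z_{2K}<-H,\qquad\max_{i\le2K}X_i\le h.\tag{3.3}$$

*Step 3: the strategy must stop.* Suppose (3.3) holds, and let $k$ be the first index after $K$ with $Z_k<-H$. Then $k\le n/2$, and $kh\ge nM\phi(h)$ by (3.2). We check that all three conditions of Definition 2.1 fail at $k$.

Lemma 2.1(ii) gives $e_k\le h$. So $Z_k+\kappa e_k<0$, and (a) fails.

For small $\eta$ we have $-Z_{k-1}\le H\le\eta n<(n-k)M\phi(0)$. Lemma 2.1(iii) gives $e_{k-1}>0$. Since $X_k<0$, (b) fails.

Since $Z_k<-rh$, we have $Z_{k+r}^+\le\sum_{j=1}^r(X_{k+j}-h)^+$. Given $\mathcal F_k$, each term has mean $M\phi(h)/(M+k)\le h/n$. The left side of (c) is therefore at most $(Z_k+rh)/(M+k)<0$, and (c) fails.

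Thus $\tau\le n/2$, and $(n-\tau)\theta^+\ge nu/2$, on a subset of $\mathcal C$ with probability at least $cqu$. □

THEOREM 3.1. *Assume (1.4).*

(i) *$R_n^*\ge cn^{1/(p+1)}$ for large $n$.*

(ii) *If $p\ge\sqrt2$, then for large $n$, all $\kappa\in[1,n^{1/3}]$ and all $\kappa$-cautious $\tau$,*
$$R_n^+(\tau)\ge c\,\kappa^{-p}\rho(\kappa^pn).$$

PROOF. Condition (1.4) implies
$$c(1+z)^{1-p}\le\phi(z)\le C(1+z)^{1-p},\qquad z\ge0.\tag{3.4}$$
Part (i) is Lemma 3.1 with $h=n^{1/(p+1)}$.

For (ii), choose $D$ so that $F(Dx)-F(x)\ge cx^{-p}$ for all $x\ge1$. Let $N=\kappa^pn$ and $\delta=1/[6(p+2)]$. For $1\le x\le n^\delta$ put
$$H=C_1(Nx)^{1/(p+2)},\qquad h=H/\kappa=C_1(nx/\kappa^2)^{1/(p+2)}.$$
Then $H^2h^p=C_1^{p+2}nx$, so (3.2) holds for a suitable $C_1\ge1$. Moreover,
$$h\ge n^{2\delta},\qquad H^2/x\le Cn^{(2+2p/3)/(p+2)}=o(n),\qquad\log H\le C\log n.$$
So (3.1) holds for large $n$, uniformly in $x$ and $\kappa$.

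The events $\{x/d<s<dx\}$ with $x=1,d^2,d^4,\ldots$ are disjoint. Summing Proposition 3.1 over these values gives
$$R_n^+(\tau)\ge c\,nN^{-2/(p+2)}\sum_{x=d^{2j}\le n^\delta}x^{(2-p^2)/(p+2)}.$$
Here $nN^{-2/(p+2)}=\kappa^{-p}N^{p/(p+2)}$. The sum is at least 1, and is at least $c\log N$ when $p=\sqrt2$. In that case $p/(p+2)=\sqrt2-1$. □

We now remove the tail assumption. The point is that a prior with small regret would have to satisfy (1.4) with $p=\sqrt2$.

THEOREM 3.2. *Fix $\kappa\ge1$, and for each $n$ let $\tau^{(n)}$ be $\kappa$-cautious. For every prior satisfying the standing assumptions of Section 1,*
$$\limsup_{n\to\infty}R_n(\tau^{(n)})/n^{\sqrt2-1}=\infty.$$

PROOF. Let $\gamma=\sqrt2-1$, so that $1/\gamma=1+\sqrt2$ and $2/(1-\gamma)=2+\sqrt2$. Suppose that $R_n(\tau^{(n)})\le C_1n^\gamma$ for all $n$, and let $h$ be large.

Let $c_1$ be the constant of Lemma 3.1, and take the largest $n$ with $C_1n^\gamma<c_1h$. Then $n\asymp h^{1+\sqrt2}$. The lemma forces $n\phi(h)/h<h$, so
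$$\phi(h)\le Ch^{1-\sqrt2}.$$

With $x=1$ and $D=2$, the lower bound in Proposition 3.1 has the form $c_2n/h^2$. Take the smallest $n$ with $c_2n/h^2>C_1n^\gamma$. Then $n\asymp h^{2+\sqrt2}$. The conditions (3.1) hold for large $h$, because $1-F(h)\le C/h$. The conclusion of the proposition fails, so (3.2) must fail. That is,
$$\phi(h)>\kappa^2h^3/(nM)\ge ch^{1-\sqrt2}.$$

Thus $\phi(h)\asymp h^{1-\sqrt2}$. Since $\phi(x)=\int_x^\infty[1-F(y)]\,dy$, for any $D>1$ we have
$$\frac{\phi(x)-\phi(Dx)}{Dx}\le1-F(x)\le\frac{2\phi(x/2)}x.$$
Taking $D$ large shows that (1.4) holds with $p=\sqrt2$. Theorem 3.1(ii) then gives $R_n(\tau^{(n)})\ge cn^\gamma\log n$ for large $n$, a contradiction. □

The next bound allows the weight $\kappa$ to be chosen with knowledge of $n$ and $\alpha$.

THEOREM 3.3. *For every prior satisfying the standing assumptions of Section 1, $\inf_{\kappa\ge0}R_n(\tau_\kappa)\ge cn^{1/3}$ for large $n$.*

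PROOF. Let $z>0$ solve $z=n^{1/3}M\phi(z)$. Then $z\ge c$, and $z=o(n^{1/3})$ because $\phi$ vanishes at infinity. With $\eta$ from Proposition 3.1 for $D=2$, put
$$h=\max(2z,1/\eta),\qquad H=n^{1/3},\qquad\kappa_0=H/h.$$
For large $n$ we have $\kappa_0\ge1$. Also
$$1-F(h)\le\phi(z)/z=1/(Mn^{1/3}),\qquad H^2h\ge nM\phi(z)\ge nM\phi(h).$$
So Proposition 3.1 applies with $x=1$. Together with Proposition 2.1(i) it gives
$$R_n^+(\tau_\kappa)\ge R_n^+(\tau_{\kappa_0})\ge cn^{1/3},\qquad\kappa\le\kappa_0.$$

Next, $\kappa_0z\ge cn^{1/3}$. Hence there is a $\delta>0$ such that, for large $n$ and all $k\le\delta n^{1/3}$, we have on $\mathcal A$ both $-Z_k<\kappa_0z$ and
$$(M+k)z-Z_k\le Cn^{1/3}z<(n-k-1)n^{-1/3}z=(n-k-1)M\phi(z).$$
By Lemma 2.1(iii), $Z_k+\kappa_0e_k>0$ for these $k$. Thus $\tau_\kappa>\delta n^{1/3}$ on $\mathcal A$ when $\kappa\ge\kappa_0$, and $R_n^-(\tau_\kappa)\ge cn^{1/3}$. □

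**4. The exact order of the regret for power tails.** We now prove matching upper bounds. The density of $\theta$ need not be bounded near 0, and $s$ can have infinite mean. The following lemma handles both difficulties.

LEMMA 4.1. *For every Borel set $I$ and every $u>0$,*
$$E\Big[\int_Ix^2dP;\ |\theta|\le u\Big]\le\max(2,4M)\,u\int_I|x|\,dF.$$

PROOF. The left side equals $\int_Ix^2\Pr\{|\theta|\le u\mid X_1=x\}\,dF(x)$. It suffices to bound the conditional probability by $\max(2,4M)u/|x|$. This is trivial if $|x|\le2u$.

Let $|x|>2u$. By (D3), given $X_1=x$, $\theta$ is distributed as $x-e^{-U}(x-\theta')$, where $U$ is exponential with rate $M$ and independent of $\theta'$. The event $|\theta|\le u$ requires
$$|x|-u\le e^{-U}|x-\theta'|\le|x|+u.$$
Given $\theta'$, this confines $U$ to an interval of length at most $\log[(|x|+u)/(|x|-u)]\le4u/|x|$. The density of $U$ is at most $M$. □

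We first treat the cost of sampling. Write $\Delta=\theta^-$ and $Q_k=\sum_1^kX_i^2$. On $\{\theta<0\}$, call an index $k\in\{1,2,4,\ldots\}$ *good* if
$$S_k\le-k\Delta/2\quad\text{and}\quad8\sqrt{Q_k}\log n\le k\Delta.$$

LEMMA 4.2. *Suppose $\int|x|^{1+\delta}dF<\infty$ for some $\delta>0$. Let $n\ge3$, and let $A\ge0$ be a random variable. Suppose that on $\{\theta<0\}$ we have $\tau\le k$ for every good $k<n$ with $k\Delta\ge A$. Then*
$$R_n^-(\tau)\le2EA+C(\log n)^4.$$

PROOF. We work on $\{\theta<0\}$. Let $J$ be the largest power of 2 that is at most $n$ and is not good, with $J=0$ if there is none. Let $k$ be the smallest power of 2 with $k>J$ and $k\Delta\ge A$. Either $k\ge n$ or $k$ is good, so $\tau\le k$. Hence $\tau\Delta\le\Delta+2J\Delta+2A$.

By the inequalities of Chebyshev and Markov, the probability given $P$ that a power $k$ of 2 is not good is at most $C(\log n)^2s/(k\Delta^2)$. Summing over such $k\le n$,
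$$E(J\Delta)\le C(\log n)^3E[\min(n\Delta,s/\Delta);\ \theta<0].$$
In the last expectation, the range $\Delta\le1/n$ contributes at most 1. The range $\Delta>n^{1/\delta}$ contributes at most $E\Delta^{1+\delta}<\infty$. The rest is covered by $O(\log n)$ ranges $u/2<\Delta\le u$, each of which contributes at most $C$ by Lemma 4.1. □

PROPOSITION 4.1. *Suppose $\int|x|^{1+\delta}dF<\infty$ for some $\delta>0$, and $1-F(x)\le Cx^{-p}$ for $x\ge1$, where $p>1$. Then $R_n^*\le Cn^{1/(p+1)}$.*

PROOF. Let $n\ge3$ and $h=n^{1/(p+1)}$. Let $\sigma$ be the first power $k$ of 2 such that $h\le k<n$ and
$$S_k+h+2\sqrt{Q_k}\log n\le0,$$
with $\sigma=n$ if there is none. Lemma 4.2 applies with $A=4h+h\Delta$, so $R_n^-(\sigma)\le Ch$.

Suppose $\sigma=k<n$, and put $t=1/(2\sqrt{Q_k})$. We have $y^+\le e^{ty}/t$ for all $y$, and $(1-w)^{-1}\le e^{w+w^2}$ for $|w|\le1/2$. Therefore
$$E\Big[\Big(h+\sum_1^k\xi_iX_i\Big)^+\Bigm|\mathcal F_k\Big]\le t^{-1}e^{t(h+S_k)+1/4}\le3\sqrt{Q_k}/n.$$
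By Jensen's inequality and the bound $\phi(z)\le Cz^{1-p}$ for $z>0$,
$$E(\zeta\theta'-h)^+\le E[\zeta\phi(h/\zeta)]\le Ch^{1-p}.$$
Now (2.3) and $k\ge h$ give $nV_k\le3Y+Cnh^{-p}=3Y+Ch$. By (D2), $R_n^+(\sigma)\le Ch$. □

Until the examples, we assume (1.4) and that $F$ is supported on $[-L,\infty)$, where $0<L<\infty$. Theorem 3.1(i) and Proposition 4.1 then give
$$R_n^*\asymp n^{1/(p+1)}.\tag{4.1}$$

LEMMA 4.3. *For all $u,y>0$,*
$$E[\theta e^{-y/s};\ 0<\theta\le u]\le C\,\frac{u^2}y\min\Big\{1,\Big(\frac{1+u}y\Big)^{p-1}\Big\}.$$

PROOF. If $0<\theta\le u$, then $\int|x|\,dP\le u+2L$. Put $z=y/(2u+4L)$. The part of $s$ coming from $|x|\le z$ is at most $y/2$, so $s\ge y$ implies $\int_{|x|>z}x^2dP\ge y/2$. By Markov's inequality and Lemma 4.1,
$$\Pr\{0<\theta\le u,\ s\ge y\}\le C\frac uy\int_{|x|>z}|x|\,dF\le C\frac uy\min\Big\{1,\Big(\frac{1+u}y\Big)^{p-1}\Big\}.$$
For an independent standard exponential $\xi$ we have $e^{-y/s}=\Pr\{s\ge y/\xi\mid P\}$. Replace $y$ by $y/\xi$ in the display, take expectations, and use $\theta\le u$. □

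THEOREM 4.1. *Suppose $F$ is bounded below and satisfies (1.4). As $n\to\infty$, uniformly for $1\le\kappa\le n^{1/3}$,*
$$R_n(\tau_\kappa)\asymp(\kappa^pn)^{1/(p+1)}+\kappa^{-p}\rho(\kappa^pn).\tag{4.2}$$
*In particular, $R_n(\tau_1)\asymp\rho(n)$. The ratio $R_n(\tau_1)/R_n^*$ is bounded if $p<\sqrt2$ and tends to infinity if $p\ge\sqrt2$.*

PROOF. Put $N=\kappa^pn$ and $T=N^{1/(p+1)}$. Then $n^{1/(p+1)}\le T\le n$ and $\kappa\log n=o(T)$.

*Step 1: where the rule can stop.* Suppose $\tau_\kappa=k<n$, and put $z=-Z_k/\kappa$. Then $z\ge0$ and $z\ge e_k$. Also $|Z_k|\le L(M+k)$. Lemma 2.1(iii) gives
$$(M+k)(z+L)\ge(n-k-1)M\phi(z).$$
By (3.4) it follows that $(k+1)(1+z)^p\ge cn$.

If $z\le1$, then $k+1\ge cn$. If $z>1$, then $(k+1)|Z_k|^p\ge cN$, and the bound on $|Z_k|$ gives $k+1\ge cT$. Thus, for large $n$,
$$\text{either}\quad k\ge cn,\qquad\text{or}\quad k|Z_k|^p\ge cN\ \text{ and }\ k\ge cT.\tag{4.3}$$
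In particular $\tau_\kappa\ge cT$ always, and so
$$R_n^-(\tau_\kappa)\ge cT.\tag{4.4}$$
For $p<\sqrt2$ this is the lower bound in (4.2). For $p\ge\sqrt2$ the lower bound follows on adding Theorem 3.1(ii).

*Step 2: the cost of sampling.* For $1\le k<n$ let $h=\max\{Y,C_1(n/k)^{1/p}\}$, with $C_1$ so large that $kh\ge nM\phi(h)$. By Lemma 2.1(ii), $\tau_\kappa\le k$ whenever $Z_k\le-\kappa h$. Put
$$A=C_2\big[1+\kappa Y+(N\Delta)^{1/(p+1)}\big],\qquad C_2\ge1.$$
If $k\Delta\ge A$, then $(k\Delta)^p\ge C_2^{p+1}N/k$, so $k\Delta\ge C_2\kappa(n/k)^{1/p}$. If $k$ is also good and $C_2$ is large, then
$$Z_k\le M|\mu|-k\Delta/2\le-\kappa h.$$
Lemma 4.2 now gives
$$R_n^-(\tau_\kappa)\le C[\kappa\log n+T+(\log n)^4]\le CT.$$

*Step 3: the probability of abandoning a superior arm.* Fix $P$ with $\theta>0$, and let $t=\min\{\theta/(2s),1/L\}$. Since $e^w\le1+w+w^2$ for $w\le1$,
$$\int e^{-tx}dP\le1-t\theta+t^2s\le e^{-t\theta/2}.$$
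So $\exp\{t(k\theta/2-S_k)\}$ is a supermartingale given $P$.

Define
$$G_1(\theta)=T\max\{\theta^{1/(p+1)},\theta\},\qquad G_2(\theta)=n\theta.$$
We have $|Z_k|+k\theta\ge(|Z_k|^pk\theta)^{1/(p+1)}$. Hence, by (4.3), $\tau_\kappa=k<n$ implies
$$k\theta/2-S_k\ge c\min\{G_1(\theta),G_2(\theta)\}-M|\mu|.$$
The maximal inequality for nonnegative supermartingales, together with $t\le1/L$, yields
$$\Pr\{\tau_\kappa<n\mid P\}\le C\sum_{j=1}^2\Big[e^{-c\theta G_j(\theta)/s}+e^{-cG_j(\theta)}\Big].\tag{4.5}$$

*Step 4: integration over the prior.* We multiply (4.5) by $\theta$ and integrate over $\{\theta>0\}$. The terms $\theta e^{-cG_j(\theta)}$ are at most $C/n$. For the other two terms, split the range of $\theta$ into intervals $(u/2,u]$ with $u=2^i$, $i\in\mathbb Z$, and apply Lemma 4.3 with $y=cuG_j(u)$.

For $j=2$, the intervals with $u\le1/n$ contribute at most $1/n$ in all. Each interval with $1/n<u\le1$ contributes at most $C/n$, and each with $u>1$ at most $Cn^{-p}u^{1-p}$. The total is $O(n^{-1}\log n)$.

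For $j=1$, let $u_0=N^{-1/(p+2)}$. Then $uG_1(u)=(u/u_0)^{(p+2)/(p+1)}$ for $u\le1$, and $uG_1(u)=Tu^2$ for $u>1$. The contribution of $(u/2,u]$ is at most a constant times
$$\begin{cases}u_0^2\,(u/u_0)^{p/(p+1)},&u\le u_0,\\ T^{-p}u^{(2-p^2)/(p+1)},&u_0<u\le1,\\ T^{-p}u^{1-p},&u>1.\end{cases}$$
The first range sums to $O(u_0^2)$ and the third to $O(T^{-p})$.

The middle expression equals $u_0^2$ at $u=u_0$ and $T^{-p}$ at $u=1$. Its sum is therefore $O(T^{-p})$, $O(T^{-p}\log N)$ or $O(u_0^2)$ according as $p$ is less than, equal to or greater than $\sqrt2$. Since $NT^{-p}=N^{1/(p+1)}$ and $Nu_0^2=N^{p/(p+2)}$, the total for $j=1$ is $O(\rho(N)/N)$ in every case. Hence
$$R_n^+(\tau_\kappa)\le nE(\theta^+;\ \tau_\kappa<n)\le C[\kappa^{-p}\rho(N)+\log n].$$
With Step 2 this proves (4.2). The last assertion of the theorem follows from (4.1). □

COROLLARY 4.1. *Under the assumptions of Theorem 4.1,*
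$$\inf_{\kappa\ge0}R_n(\tau_\kappa)\asymp\begin{cases}n^{1/(p+1)},&1<p<\sqrt2,\\ (n\log n)^{\sqrt2-1},&p=\sqrt2,\\ n^{(p+2)/(3p+4)},&p>\sqrt2.\end{cases}$$
*Thus some choice of weights $\kappa=\kappa_n$ attains the order of $R_n^*$ if and only if $p<\sqrt2$.*

PROOF. For $p<\sqrt2$, use $\kappa=1$ and (4.1).

Let $p\ge\sqrt2$. As $\kappa$ ranges over $[1,n^{1/3}]$, $N=\kappa^pn$ ranges over $[n,n^{1+p/3}]$. The right side of (4.2) has the order of
$$N^{1/(p+1)}+\ell\,nN^{-2/(p+2)},$$
where $\ell=\log n$ if $p=\sqrt2$ and $\ell=1$ otherwise. The first term increases in $N$ and the second decreases. They agree at $N=(\ell n)^{(p+1)(p+2)/(3p+4)}$, which lies in the allowed range for large $n$. Their common value is $(\ell n)^{(p+2)/(3p+4)}$, the stated order.

Other weights do no better. By Proposition 2.1(i) and Theorem 3.1(ii), $\kappa<1$ gives $R_n^+(\tau_\kappa)\ge R_n^+(\tau_1)\ge c\rho(n)$. By Proposition 2.1(i) and (4.4), $\kappa>n^{1/3}$ gives $R_n^-(\tau_\kappa)\ge cn^{(p+3)/(3p+3)}$.

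Finally, $(p+2)/(3p+4)>1/(p+1)$ exactly when $p^2>2$. □

EXAMPLE 4.1. In the original units, let $F(x)=1-x^{-p}$ for $x\ge1$, and let $\lambda>1$ and $M>0$ be arbitrary. With $p=\sqrt2$, the regret of $\tau_1$ has order $n^{\sqrt2-1}\log n$. So the exponent in Theorem 3.2 is the largest that is valid for all priors. Letting $p\to\infty$ in Corollary 4.1 shows the same for the exponent $1/3$ in Theorem 3.3. Table 4.1 lists some exponents. □

TABLE 4.1
*Exponent of $n$ in the regret, with logarithmic factors omitted*

| $p$ | Optimal strategy | $\tau_1$ | $\tau_\kappa$ with best $\kappa$ |
|---|---|---|---|
| 1.2 | 0.455 | 0.455 | 0.455 |
| $\sqrt2$ | 0.414 | 0.414 | 0.414 |
| 2 | 0.333 | 0.500 | 0.400 |
| 3 | 0.250 | 0.600 | 0.385 |
| 10 | 0.091 | 0.833 | 0.353 |

EXAMPLE 4.2. Clayton and Berry tabulated their bound for the uniform and normal base measures with $n\le4$. Let $\lambda$ be interior to the support, and fix $\kappa\ge1$. Apply Proposition 3.1 with $x=1$, taking $h$ to be a large constant in the uniform case and a large multiple of $\sqrt{\log n}$ in the normal case. For large $n$, every $\kappa$-cautious strategy has regret at least $cn$ in the first case and at least $cn/\log n$ in the second. In both cases Proposition 4.1 gives $R_n^*=O(n^\varepsilon)$ for every $\varepsilon>0$. □

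Our upper bounds for $\tau_\kappa$ use the assumption that $F$ is bounded below, while the lower bounds of Section 3 do not. We have not determined how much a heavy left tail can add to the regret of these rules.
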